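# ONE COUPLING SUFFICES: A SHORT CONVERGENCE PROOF FOR THE AdvG ACTOR–CRITIC ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdvG is a model-free deterministic actor–critic algorithm for controlled diffusions. Its main theorem bounds actor stationarity and critic tracking together, and gives the rate $O(T^{-2/5})$ in physical time $T$ when the features are exact. The existing proof differentiates the stochastic flow twice in both state and action, and controls discretization through Duhamel's formula. We prove the full theorem with neither tool. Our argument compares the exploratory trajectory with an unperturbed trajectory driven by the same Brownian motion. This comparison yields one short-time estimate, which controls critic stability, feature error, and discretization error. We recover every term of the finite-sample bound, allowing inexact features, unbounded states, and action-dependent or degenerate noise.

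## 1 INTRODUCTION

A learner that controls a continuous-time system usually observes it at intervals of some length $h$. A deterministic learner must also perturb its actions, at some scale $\sigma_e$, to discover which changes increase return. Building on the policy-gradient formula of Cheng et al. (2025), the AdvG paper (Anonymous, 2026) correlates each perturbation with the temporal-difference (TD) residual that immediately follows it. Its main result, Theorem 4.2, shows that the actor and critic converge jointly, with constants independent of $h$ and $\sigma_e$. We ask how much stochastic analysis this uniformity requires.

**The stability challenge.** The critic is rescaled by negative powers of $h$ and $\sigma_e$, yet its mean update must remain bounded and strongly monotone. The original proof establishes this through first and second variational equations for the state, propagating derivative bounds across a whole window.

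**The discretization challenge.** A pointwise bound on the one-step error leaves a bias of order $h/\sigma_e$, whereas the theorem requires order $h$. The original proof removes the factor $1/\sigma_e$ by Gaussian integration by parts. It then needs a Duhamel expansion for the action derivative of the transition semigroup.

**Our approach and contributions.** The perturbation has mean zero, so the critic's slope equation sees only the *difference* between perturbed and unperturbed responses. Differences can be estimated by coupling. This leads to three simplifications.

*One short-time estimate.* Changing the action by $u$ for time $t$ changes the expectation of a $C^2$ function by $O(t|u|)$. This follows from the Lipschitz estimate for SDEs and Taylor's formula.

*Discretization from the same estimate.* The generator maps a $C^4$ value function to a $C^2$ function. Applying the estimate to that function gives the order-$h$ bias.

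*No propagation of smoothness.* Discounting gives the value equation a fixed positive margin. Any perturbation bound that vanishes with $\sigma_e$ preserves this margin, and the coupling supplies one.

We use no result of the AdvG paper. The ideas we retain from it are credited in Appendix C. Its minimax theorems concern separate procedures and are outside our scope.

## 2 PROBLEM FORMULATION

**Control objective.** The state follows
$$dX(t)=b(X(t),a(t))\,dt+\sigma(X(t),a(t))\,dW_t .$$
Policies $\mu_\phi$ are indexed by a compact convex set $\Phi$. For a discount rate $\beta>0$ and a reset law $\nu_0$, set
$$V^\phi(x)=\mathbb E_x\int_0^\infty e^{-\beta t}r(X(t),a(t))\,dt,\qquad J(\phi)=\int V^\phi\,d\nu_0,$$
where $a(t)=\mu_\phi(X(t))$.

**Policy improvement.** Let $\mathcal L^av=b(\cdot,a)^\top\nabla v+\frac12\operatorname{Tr}[\sigma\sigma^\top(\cdot,a)\nabla^2v]$. The advantage rate and its slope are
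$$q^\phi(x,a)=r(x,a)+(\mathcal L^a-\beta)V^\phi(x),\qquad g^\phi(x)=\nabla_aq^\phi(x,\mu_\phi(x)).$$
With $\Pi$ denoting Euclidean projection and $\lambda>0$ fixed, stationarity is measured by
$$\mathcal G_\lambda(\phi)=\lambda^{-1}\{\Pi_\Phi(\phi+\lambda\nabla J(\phi))-\phi\}.$$

**Linear critic.** Given vector features $f$ and matrix features $C$, the critic $z=(\theta,\omega)$ approximates $V^\phi$ by $V_\theta=\theta^\top f$ and $g^\phi$ by $C^\top\omega$. Its iterates lie in a compact convex set $\mathcal Z$.

## 3 THE AdvG ALGORITHM

**Sampling a window.** A window consists of $L$ cells of length $h$, with $\delta=Lh\in[\delta_{\min},\delta_{\max}]\subset(0,\infty)$. Put $\gamma=e^{-\beta h}$, and let $P_\phi$ be the transition that holds the action $\mu_\phi(x)$ for one cell. Running the policy for a geometric number of cells produces the starting state
$$X_0\sim\pi_\phi:=(1-\gamma)\sum_{j\ge0}\gamma^j\nu_0P_\phi^j. \tag{1}$$
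In cell $i<L$, the learner holds $a_i=\mu_\phi(X_i)+U_i$ and observes $r_i=r(X_i,a_i)$. Here $X_i=X(ih)$, and the $U_i\sim N(0,\sigma_e^2I)$ are drawn independently.

**Update directions.** Define the residuals and test weights
$$D_i(z)=V_\theta(X_i)-\gamma V_\theta(X_{i+1})-hr_i+h\,\omega^\top C(X_i)U_i,\qquad 
\Lambda_i=\begin{bmatrix}f(X_0)\\ \sigma_e^{-2}C(X_i)U_i\end{bmatrix}.$$
The critic and actor directions are
$$m(z)=\frac1\delta\sum_{i<L}\gamma^i\Lambda_iD_i(z),\qquad H(z)=\frac h{1-\gamma}\,\partial_\phi\mu_\phi(X_0)^\top C(X_0)^\top\omega .$$
Write their means as $\bar m_\phi(z)=A_\phi z-b_\phi$ and $\bar H_\phi(z)$. Iteration $k$ averages both directions over $B$ fresh independent trajectories at $(\phi_k,z_k)$ and sets
$$z_{k+1}=\Pi_{\mathcal Z}(z_k-\eta W_\chi\widehat m_k),\qquad \phi_{k+1}=\Pi_\Phi(\phi_k+\alpha\widehat H_k),\qquad W_\chi=\operatorname{diag}(I,\chi I).$$

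**Physical budget.** The expected duration of $K$ iterations is $KB\tau$, where $\tau=\delta+h/(e^{\beta h}-1)\in[\delta,\delta+1/\beta]$.

## 4 CONVERGENCE ANALYSIS

We impose Assumptions A.1–A.4, each of which follows from the assumption with the same number in the AdvG paper. They define the feature errors $e_V$ and $e_Q$. Put
$$\varepsilon=e_V+e_Q+\sigma_e^2+h .$$
The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the fixed problem data, the bounds in the assumptions, and $\chi$ once it is chosen. They never depend on $\phi,h,\sigma_e,L,K,B$, or $\eta$.

**Theorem 4.1 (Critic stability).** *Fix a sufficiently small $\chi\in(0,1]$. There is a constant $\mu_\chi>0$ such that, for all $\phi\in\Phi$ and all sufficiently small $h,\sigma_e$, the map $\bar m_\phi$ has a unique root $z_\phi^*$, and for every $z$,*
$$z^\top W_\chi A_\phi z\ge\mu_\chi|z|^2, \tag{2}$$
$$\mathbb E\big|W_\chi\{m(z)-\bar m_\phi(z)\}\big|^2\lesssim\frac{1+|z-z_\phi^*|^2}{\delta\sigma_e^2}, \tag{3}$$
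$$|\bar H_\phi(z)-\nabla J(\phi)|\lesssim|z-z_\phi^*|+\varepsilon. \tag{4}$$
*In addition, $|A_\phi|+|A_\phi^{-1}|+|z_\phi^*|\lesssim1$.*

These bounds hold at a fixed policy. The main theorem allows the policy to move at the same time scale as the critic.

**Theorem 4.2 (Joint convergence).** *In the setting of Theorem 4.1, suppose that every $z_\phi^*$ lies in $\mathcal Z$. There are constants $\varpi_0,\eta_0>0$ such that, for fixed $\varpi\in(0,\varpi_0]$, all $0<\eta\le\eta_0$ with $\alpha=\varpi\eta\le\lambda$, and all $K,B\ge1$,*
$$\frac1K\sum_{k<K}\mathbb E\big[|\mathcal G_\lambda(\phi_k)|^2+|z_k-z^*_{\phi_k}|^2\big]\lesssim\frac1\varpi\left\{\frac{1+|z_0-z^*_{\phi_0}|^2}{K\eta}+\frac{\eta}{B\delta\sigma_e^2}+\frac1B+\varepsilon^2\right\}. \tag{5}$$
*For every sufficiently large $T$, there are parameters with $KB\tau\le T$ for which the left side is $O\big(T^{-2/5}+(e_V+e_Q)^2\big)$.*

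Appendix A proves Theorem 4.1, and Appendix B proves Theorem 4.2. Remark B.1 removes the hypothesis $z_\phi^*\in\mathcal Z$ and allows non-Gaussian exploration.

## 5 CONCLUSION

The convergence theorem for AdvG needs only Lipschitz dependence of the trajectory on its actions. One coupled pair of trajectories gives stability over a window and the correct bias over a cell. Elementary stochastic approximation then gives the full finite-sample bound.

## A STABILITY AND ACCURACY OF THE CRITIC

**Notation and assumptions.** Let $w(x)=1+|x|^2$ and
$$\|v\|_{C_w^j}=\sup_x\Big\{\frac{|v|}{w}+\frac{|\nabla v|}{\sqrt w}+\sum_{k=2}^j|\partial_x^kv|\Big\}.$$
All bounds below are uniform over $\phi\in\Phi$, the allowed windows, and sufficiently small $h,\sigma_e\in(0,1]$. Differentiability in $\phi$ refers to a neighborhood of $\Phi$.

**Assumption A.1 (Dynamics).** *The coefficients $b,\sigma$ are $C^3$, with bounded derivatives of orders one to three. Also $\sup_j\int|x|^{16}\,d(\nu_0P_\phi^j)\lesssim1$.*

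**Assumption A.2 (Policy, features, and reward).** *The policy is $C^1$ in $\phi$ and uniformly Lipschitz in $x$, with $|\mu_\phi(0)|\lesssim1$. We have $\|f\|_{C_w^2}\lesssim1$ and $|C|+|\partial_\phi\mu_\phi|\lesssim w$. The reward is $C^3$ in $a$, with*
$$|r|\lesssim(1+|x|+|a|)^2,\qquad|\partial_ar|\lesssim1+|x|+|a|,\qquad|\partial_a^2r|+|\partial_a^3r|\lesssim1.$$

**Assumption A.3 (Value function).** *The Bellman equation $q^\phi(x,\mu_\phi(x))=0$ holds. The value is $C^1$ in $\phi$, with $\|V^\phi\|_{C_w^4}+\|\nabla_\phi V^\phi\|_{C_w^4}\lesssim1$. The gradient $\nabla J$ is $L_J$-Lipschitz.*

**Assumption A.4 (Critic class).**

(i) *For constants $\kappa_V,\kappa_Q>0$,*
$$\mathbb E[f(X_0)f(X_0)^\top]\succeq\kappa_VI,\qquad Q:=\frac1L\sum_{i<L}\gamma^i\,\mathbb E[C(X_i)C(X_i)^\top]\succeq\kappa_QI.$$

(ii) *Some $\tilde z_\phi=(\tilde\theta,\tilde\omega)\in\mathcal Z$ satisfies*
$$\|V_{\tilde\theta}-V^\phi\|_{C_w^2}\le e_V,\qquad\max_{i<L}\mathbb E|C(X_i)^\top\tilde\omega-g^\phi(X_i)|^2\le e_Q^2.$$

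(iii) *For $\phi,\phi'\in\Phi$, we have $|A_\phi-A_{\phi'}|+|b_\phi-b_{\phi'}|\lesssim|\phi-\phi'|$.*

For the rest of this appendix, we fix $\phi$ and omit it where no confusion can arise.

**The coupled trajectory.** Let $X^\circ$ be the window with the same starting state and Brownian motion as $X$, but with every perturbation set to zero. We need two lemmas, both proved in Section A.2. The first is the usual Lipschitz estimate for SDEs.

**Lemma A.5 (Coupling).** *Fix a starting state $x$ and deterministic perturbations $u_i$, and write $u(s)=u_i$ in cell $i$. For each fixed $p\ge2$ and all $t\le\delta$,*
$$\mathbb E|X(t)-x|^p\lesssim t^{p/2-1}\!\int_0^t(1+|x|+|u(s)|)^p\,ds,\qquad \mathbb E|X(t)-X^\circ(t)|^2\lesssim\int_0^t|u(s)|^2\,ds .$$

Conditioning on $X_0$ and all the $U_i$, and using (1) and Assumption A.1, we obtain for the algorithm's window
$$\sup_{t\le\delta}\mathbb E\big[|X(t)|^{16}+|X^\circ(t)|^{16}\big]\lesssim1,\qquad\mathbb E|X_L-X_L^\circ|^2\lesssim\sigma_e^2. \tag{6}$$
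For $t$ in cell $i$, put $N_t=1+|X_0|+|X_i|+|X(t)|+|U_i|/\sigma_e$. Then
$$\mathbb EN_t^{16}\lesssim1,\qquad|U_i|\le\sigma_eN_t,\qquad|\Lambda_i|\lesssim N_t^3/\sigma_e. \tag{7}$$

**The generator over one cell.** Let $S_t^av(x)=e^{-\beta t}\mathbb E_xv(X(t))$, with the action $a$ held fixed. At $a=\mu(x)+u$, define
$$Gv(x,u)=(\mathcal L^a-\beta)v(x),\qquad G_hv(x,u)=\frac{S_h^av(x)-v(x)}h .$$
Write $n=1+|x|+|u|$. For a function $F(x,u)$, let $\|F\|_*$ be the least $M$ such that
$$|F(x,u)|\le Mn^6,\qquad|F(x,u)-F(x,0)|\le Mn^6|u|\qquad\text{for all }x,u.$$

**Lemma A.6 (One-cell estimate).** *For $v\in C_w^2$ and $v\in C_w^4$, respectively,*
$$\|G_hv\|_*\lesssim\|v\|_{C_w^2},\qquad\|G_hv-Gv\|_*\lesssim h\,\|v\|_{C_w^4}.$$

### A.1 Proof of Theorem 4.1

**The mean critic equation.** Introduce the linear functional
$$\mathcal M[F]=\frac1L\sum_{i<L}\gamma^i\,\mathbb E[\Lambda_iF(X_i,U_i)].$$
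We call its upper and lower components the value and slope blocks. Regard $r$ and $q$ as functions of $(x,u)$ through $a=\mu(x)+u$. Conditioning each residual on the history up to and including $U_i$ gives
$$\bar m(z)=\mathcal M[\omega^\top Cu-r-G_hV_\theta]. \tag{8}$$

The variable $U_i$ is independent of $(X_0,X_i)$, with mean zero and covariance $\sigma_e^2I$. This has two consequences:
$$\mathcal M[\ell(x)^\top u]=\begin{bmatrix}0\\ L^{-1}\sum_{i<L}\gamma^i\,\mathbb E[C(X_i)\ell(X_i)]\end{bmatrix},\qquad|\mathcal M[F]|\lesssim\|F\|_*. \tag{9}$$
The identity holds whenever each $\ell(X_i)$ is square integrable. For the inequality, subtract $F(X_i,0)$ in the slope block, which leaves its mean unchanged. By (7), the integrands in both blocks are then $O(\|F\|_*N_{ih}^{10})$.

Equations (8) and (9) give
$$A_\phi z=\begin{bmatrix}0\\Q\omega\end{bmatrix}-\mathcal M[G_hV_\theta],\qquad b_\phi=\mathcal M[r]. \tag{10}$$
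Lemma A.6 gives $|\mathcal M[G_hV_\theta]|\le c_1|\theta|$ for a constant $c_1>0$. Since $|Q|+\|r\|_*\lesssim1$, we have $|A_\phi|+|b_\phi|\lesssim1$.

**Stability.** The value block of (10) telescopes. With $v=V_\theta$, its inner product with $\theta$ is
$$\delta^{-1}\,\mathbb E\big[v(X_0)\{v(X_0)-\gamma^Lv(X_L)\}\big]. \tag{11}$$
By (1), $\gamma^L\pi P^L\le\pi$ as measures. Since $X_L^\circ\sim\pi P^L$, Cauchy–Schwarz gives
$$\gamma^L\,\mathbb E[v(X_0)v(X_L^\circ)]\le\gamma^{L/2}\,\mathbb Ev(X_0)^2.$$
By (6), the cost of replacing $X_L^\circ$ with $X_L$ is
$$\mathbb E\big|v(X_0)\{v(X_L)-v(X_L^\circ)\}\big|\lesssim|\theta|^2\,\mathbb E\big[w(X_0)(1+|X_L|+|X_L^\circ|)\,|X_L-X_L^\circ|\big]\lesssim\sigma_e|\theta|^2.$$
Thus (11) is at least $\delta^{-1}\{(1-e^{-\beta\delta/2})\kappa_V-O(\sigma_e)\}|\theta|^2$. For small $\sigma_e$, this is at least $c_0|\theta|^2$ with a constant $c_0>0$. If $\chi\le c_0\kappa_Q/c_1^2$, then
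$$z^\top W_\chi A_\phi z\ge c_0|\theta|^2-\chi c_1|\theta||\omega|+\chi\kappa_Q|\omega|^2\ge\tfrac12c_0|\theta|^2+\tfrac12\chi\kappa_Q|\omega|^2.$$
This proves (2). Hence $|A_\phi^{-1}|\le\mu_\chi^{-1}$, and the unique root $z^*=A_\phi^{-1}b_\phi$ is uniformly bounded.

**Sampling noise.** Itô's formula gives
$$\gamma^iD_i=\int_{ih}^{(i+1)h}\!\Big\{\gamma^i\big(\omega^\top C(X_i)U_i-r_i\big)-e^{-\beta t}(\mathcal L^{a_i}-\beta)V_\theta(X(t))\Big\}dt-\int_{ih}^{(i+1)h}\!e^{-\beta t}\,\nabla V_\theta(X(t))^\top\sigma(X(t),a_i)\,dW_t .$$
The weight $\Lambda_i$ is known when cell $i$ begins. Therefore $\delta\,m(z)$ is a time integral plus an Itô integral over $[0,\delta]$. By (7), both integrands are $O((1+|z|)N_t^5/\sigma_e)$. Cauchy–Schwarz and Itô's isometry yield
$$\mathbb E|m(z)|^2\lesssim\frac{\delta^2+\delta}{\delta^2\sigma_e^2}\,(1+|z|^2).$$
Since $\delta\le\delta_{\max}$ and $|z^*|\lesssim1$, this proves (3).

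**Location of the root.** Substitute $r=q-GV$ into (8) at the reference critic:
$$\bar m(\tilde z)=\mathcal M[(C^\top\tilde\omega-g)^\top u]-\mathcal M[G_h(V_{\tilde\theta}-V)]-\mathcal M[G_hV-GV]-\mathcal M[q-g^\top u].$$
By (9), Assumption A.4(ii), and Lemma A.6, the first three terms are $O(e_Q)$, $O(e_V)$, and $O(h)$.

For the last term, Assumptions A.1–A.3 give $|\partial_a^2q|+|\partial_a^3q|\lesssim n$. The Bellman equation and Taylor's formula therefore give
$$q(x,\mu(x)+u)-g(x)^\top u=\tfrac12u^\top\partial_a^2q(x,\mu(x))\,u+O(n|u|^3).$$
By (7), the value block is $O(\sigma_e^2)$. In the slope block, the quadratic term vanishes by symmetry of $U_i$, and the remainder contributes $O(\sigma_e^{-1}\sigma_e^3)$. Consequently,
$$|\tilde z-z^*|=|A_\phi^{-1}\bar m(\tilde z)|\lesssim\varepsilon. \tag{12}$$

**The actor direction.** Now let $v=\nabla_\phi V^\phi$, with operators acting componentwise. By Assumption A.3 and the Arzelà–Ascoli theorem, $v$ depends continuously on $\phi$ in $C^2$ of every ball. We may therefore differentiate the Bellman equation in $\phi$, which gives
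$$Gv(x,0)=-\partial_\phi\mu(x)^\top g(x).$$
Equation (1) implies $\pi-\gamma\pi P=(1-\gamma)\nu_0$. Using dominated convergence for the first equality, we get
$$\nabla J=\int v\,d\nu_0=-\frac h{1-\gamma}\,\mathbb E\,G_hv(X_0,0).$$
Combining these identities,
$$\bar H(z)-\nabla J=\frac h{1-\gamma}\,\mathbb E\Big[\partial_\phi\mu(X_0)^\top\{C(X_0)^\top\omega-g(X_0)\}+(G_hv-Gv)(X_0,0)\Big].$$
The prefactor is at most $1+1/\beta$. Cauchy–Schwarz and Lemma A.6 bound the expectation by $O(|z-\tilde z|+e_Q+h)$. Now (12) gives (4). ∎

### A.2 Proofs of the coupling estimates

**Proof of Lemma A.5.** Let $\underline s$ be the left endpoint of the cell containing $s$. Since $b,\sigma,\mu$ are Lipschitz, the coefficients of $X$ at time $s$ are
$$O\big(1+|x|+|u(s)|+|X(s)-x|+|X(\underline s)-x|\big),$$
and those of $X-X^\circ$ are
$$O\big(|u(s)|+|X(s)-X^\circ(s)|+|X(\underline s)-X^\circ(\underline s)|\big).$$
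For adapted $\xi,\zeta$ and $t\le\delta_{\max}$, the Hölder and Burkholder–Davis–Gundy inequalities give
$$\mathbb E\Big|\int_0^t\xi_s\,ds+\int_0^t\zeta_s\,dW_s\Big|^p\lesssim t^{p/2-1}\int_0^t\mathbb E(|\xi_s|^p+|\zeta_s|^p)\,ds.$$
For either claim, let $y(t)$ be the supremum of its left side over $[0,t]$, and let $\rho(t)$ be its right side. The function $y$ is finite, because each cell solves an SDE with Lipschitz coefficients. The displayed bounds give $y(t)\lesssim\rho(t)+\int_0^ty(s)\,ds$. Since $\rho$ is nondecreasing, Gronwall's inequality gives $y\lesssim\rho$. ∎

**Proof of Lemma A.6.** Fix $x,u$, and put $a=\mu(x)+u$ and $a^\circ=\mu(x)$. For a $C^2$ function $\psi$, let $[\psi]=\max_{0\le k\le2}\sup_y|\partial^k\psi(y)|/w(y)$. We first show that, for $t\le h$,
$$|(S_t^a-I)\psi(x)|\lesssim t\,n^4[\psi],\qquad|(S_t^a-S_t^{a^\circ})\psi(x)|\lesssim t\,|u|\,n^4[\psi]. \tag{13}$$

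Dynkin's formula reads $S_t^a\psi-\psi=\int_0^tS_s^a(\mathcal L^a-\beta)\psi\,ds$. Since $|(\mathcal L^a-\beta)\psi(y)|\lesssim(n+|y|)^4[\psi]$, Lemma A.5 gives the first bound. Taking $u=0$ shows that it also holds for $a^\circ$.

For the second bound, use the coupled paths on their first cell. Set $Y=X(t)-X^\circ(t)$ and $R=|X(t)-x|+|X^\circ(t)-x|$. Lemma A.5 gives
$$\|R\|_{L^6}\lesssim n\sqrt t,\qquad\|Y\|_{L^2}\lesssim|u|\sqrt t.$$
Only the drift contributes to the mean of $Y$, so
$$|\mathbb EY|\lesssim\int_0^t\big(|u|+\mathbb E|X(s)-X^\circ(s)|\big)\,ds\lesssim t|u|.$$
The segment from $X^\circ(t)$ to $X(t)$ lies within distance $R$ of $x$. Hence
$$\big|\psi(X(t))-\psi(X^\circ(t))-\nabla\psi(x)^\top Y\big|\lesssim[\psi]\,(n+R)^2R\,|Y|.$$
The linear term has mean $O(t|u|n^2[\psi])$. By Cauchy–Schwarz, the right side has mean $O(t|u|n^3[\psi])$. This proves (13).

Taking $\psi=v$ and $t=h$ in (13) proves the first claim of the lemma.

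For the second claim, we apply (13) to $\psi_a=(\mathcal L^a-\beta)v$, viewed as a function of the state with $a$ frozen. The product rule gives
$$|\partial_a^j\partial_y^k\psi_a(y)|\lesssim(1+|y|+|a|)^2\,\|v\|_{C_w^4}\qquad(j\le1,\ k\le2),$$
using at most three derivatives of $b,\sigma$ and four of $v$. Therefore
$$[\psi_a]\lesssim n^2\|v\|_{C_w^4},\qquad[\psi_a-\psi_{a^\circ}]\lesssim|u|\,n^2\|v\|_{C_w^4}.$$
By Dynkin's formula,
$$(G_hv-Gv)(x,u)=\frac1h\int_0^h(S_t^a-I)\psi_a(x)\,dt .$$
By (13), the integrand is $O(t\,n^6\|v\|_{C_w^4})$. Its difference from its value at $u=0$ is
$$(S_t^a-S_t^{a^\circ})\psi_a(x)+(S_t^{a^\circ}-I)(\psi_a-\psi_{a^\circ})(x),$$
which is $O(t\,|u|\,n^6\|v\|_{C_w^4})$, again by (13). Averaging over $t\le h$ completes the proof. ∎

## B JOINT CONVERGENCE AND THE PHYSICAL-TIME RATE

**Proof of Theorem 4.2.** We follow the critic error, the actor velocity, and the gradient error:
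$$e_k=z_k-z^*_{\phi_k},\qquad p_k=(\phi_{k+1}-\phi_k)/\alpha,\qquad d_k=\widehat H_k-\nabla J(\phi_k).$$
Let $\mathsf E,\mathsf P,\mathsf D$ be the averages of $\mathbb E|e_k|^2,\mathbb E|p_k|^2,\mathbb E|d_k|^2$ over $k<K$. We bound each average in terms of another. Take $\varpi\le1$, and choose $\eta_0$ so that $\eta_0|A_\phi|^2\le\mu_\chi$, $\eta_0\mu_\chi\le1$, and $\eta_0L_J\le\frac12$ hold uniformly. Hidden constants are independent of $\varpi$.

**Gradient error.** On $\mathcal Z$ we have $\mathbb E|H(z)|^2\lesssim\mathbb Ew(X_0)^4\lesssim1$. Conditional independence of the batch and (4) give
$$\mathsf D\lesssim\mathsf E+\varepsilon^2+1/B. \tag{14}$$

**Actor progress.** By the definition of projection, $\widehat H_k-p_k$ lies in the normal cone of $\Phi$ at $\phi_{k+1}$. Consequently,
$$\langle\widehat H_k,p_k\rangle\ge|p_k|^2,\qquad\phi_{k+1}=\Pi_\Phi\big(\phi_{k+1}+\lambda(\widehat H_k-p_k)\big).$$
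The first fact and $\alpha L_J\le\frac12$ imply
$$J(\phi_{k+1})-J(\phi_k)\ge\alpha\big(\tfrac34|p_k|^2-|d_k||p_k|\big)\ge\alpha\big(\tfrac12|p_k|^2-|d_k|^2\big).$$
Since $J$ is bounded on $\Phi$, summation yields
$$\mathsf P\lesssim\frac1{K\alpha}+\mathsf D. \tag{15}$$
The second fact, nonexpansiveness of $\Pi_\Phi$, and $\alpha\le\lambda$ imply
$$\begin{aligned}\lambda|\mathcal G_\lambda(\phi_k)|&\le\alpha|p_k|+\big|\Pi_\Phi(\phi_k+\lambda\nabla J(\phi_k))-\phi_{k+1}\big|\\&\le\alpha|p_k|+|(\lambda-\alpha)p_k-\lambda d_k|\le\lambda(|p_k|+|d_k|).\end{aligned} \tag{16}$$

**Critic tracking.** The root is uniformly Lipschitz in $\phi$, by Theorem 4.1, Assumption A.4(iii), and the identity
$$z_\phi^*-z_{\phi'}^*=A_\phi^{-1}\{b_\phi-b_{\phi'}-(A_\phi-A_{\phi'})z_{\phi'}^*\}.$$
Let $\zeta_k=W_\chi\{\widehat m_k-\bar m_{\phi_k}(z_k)\}$. Since $z^*_{\phi_k}\in\mathcal Z$, nonexpansiveness gives
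$$|e_{k+1}|\le|(I-\eta W_\chi A_{\phi_k})e_k-\eta\zeta_k|+O(\alpha|p_k|). \tag{17}$$
The noise $\zeta_k$ is conditionally centered, and (3) gives $\mathbb E|\zeta_k|^2\lesssim(B\delta\sigma_e^2)^{-1}$. By (2) and the choice of $\eta_0$,
$$|(I-\eta W_\chi A_{\phi_k})e_k|^2\le(1-\mu_\chi\eta)|e_k|^2.$$
Square (17) using $(x+y)^2\le(1+s)x^2+(1+s^{-1})y^2$ with $s=\mu_\chi\eta/2$. Taking expectations gives
$$\mathbb E|e_{k+1}|^2-\big(1-\tfrac12\mu_\chi\eta\big)\mathbb E|e_k|^2\lesssim\frac{\eta^2}{B\delta\sigma_e^2}+\frac{\alpha^2}\eta\,\mathbb E|p_k|^2.$$
Summing and dividing by $K\eta$, we obtain
$$\mathsf E\lesssim\frac{|e_0|^2}{K\eta}+\frac\eta{B\delta\sigma_e^2}+\varpi^2\mathsf P. \tag{18}$$

**Combining the bounds.** Let $\mathsf R$ be the expression in braces in (5). Substituting (14) and (15) into (18) gives $\mathsf E\lesssim\mathsf R+\varpi^2\mathsf E$. The average $\mathsf E$ is finite, so a sufficiently small $\varpi_0$ gives $\mathsf E\lesssim\mathsf R$. It follows that $\mathsf D\lesssim\mathsf R$ and $\mathsf P\lesssim\mathsf R/\varpi$. By (16), the left side of (5) is at most $\mathsf E+2\mathsf P+2\mathsf D$. This proves (5).

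**Physical time.** Fix $\delta$ and $\varpi$, and choose
$$\sigma_e=T^{-1/10},\qquad\eta=T^{-1/5},\qquad h=\frac{\delta}{\lceil\delta T^{1/5}\rceil},\qquad B=\lceil T^{2/5}\rceil,\qquad K=\Big\lfloor\frac T{B\tau}\Big\rfloor.$$
For large $T$, these choices are admissible, $KB\tau\le T$, and $K\asymp T^{3/5}$. The first three terms of $\mathsf R$ are $O(T^{-2/5})$, and $\varepsilon\le e_V+e_Q+2T^{-1/5}$. ∎

**Remark B.1 (Two extensions).** The hypothesis $z_\phi^*\in\mathcal Z$ can be dropped. Define $e_k$ using $\Pi_{\mathcal Z}z_{\phi_k}^*$ as the target. This target is Lipschitz in $\phi$. It lies within $O(\varepsilon)$ of the root by (12), because $\tilde z_\phi\in\mathcal Z$. Then (14) is unchanged, (17) gains a term $O(\eta\varepsilon)$, and (18) gains $\varepsilon^2$, so (5) still holds.

The proof also applies unchanged to $U_i=\sigma_e\xi_i$, where the $\xi_i$ are i.i.d. and symmetric, with identity covariance and a finite sixteenth moment. Random signs are one example.

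## C RELATED WORK AND SOURCES OF THE ARGUMENT

### C.1 The original proof

The algorithm and both theorems are due to Anonymous (2026), whose proof is the only earlier one we know. We retain the following ideas from it:

- the triangular structure of the critic and the weight $\chi$;
- the two uses of the geometric starting law;
- the four-term decomposition of the critic's bias;
- the use of actor progress to control movement of the root;
- the parameter schedule.

Centering $\nabla\psi$ at the starting state, as we do in proving (13), also appears there, applied to derivatives of the flow.

Our contribution is to reduce the diffusion analysis to the coupling and the finite-difference estimate (13). Table 1 lists the arguments this removes.

| Purpose | Original argument | Argument here |
|---|---|---|
| Value stability under exploration | First and second state variations, propagated across the window, then cell-by-cell replacement of the transition (Lemma A.9, Theorem A.5) | Cauchy–Schwarz and (6) |
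| Sensitivity to the action | First and second variational SDEs in the action (Lemmas A.9, B.10) | The difference bound (13) |
| Cancellation of $1/\sigma_e$ | Gaussian integration by parts | Subtraction of $F(x,0)$ in (9) |
| Bias of order $h$ | Double Dynkin expansion, state derivatives of the semigroup, and Duhamel's formula (Lemma B.10) | (13) applied to $(\mathcal L^a-\beta)v$ |

*Table 1: Numbers in the middle column refer to the AdvG paper.*

The original proof bounds the effect of exploration on the value matrix by $O(\sigma_e^2)$, while we use only $O(\sigma_e)$. This intermediate bound serves only to set the unspecified threshold on $\sigma_e$. The exploration bias in (4) remains of order $\sigma_e^2$.

### C.2 Classical tools and other convergence results

Lemma A.5 follows the textbook existence and uniqueness estimates for Lipschitz SDEs (Karatzas & Shreve, 1991). Subtracting $F(x,0)$ is the baseline device of Williams (1992), used here only in the analysis. The positivity argument for the unperturbed value equation is a version of the TD contraction argument of Tsitsiklis & Van Roy (1997).

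Appendix B uses standard methods. Its treatment of projected steps follows the gradient-mapping analysis of Ghadimi et al. (2016). Closing the inequalities (14), (15), and (18) is a linear case of the small-gain method of Olshevsky & Gharesifard (2022). Huang et al. (2024) study single-timescale stochastic approximation with targets that are only Lipschitz.

In continuous time, Jia et al. (2025) quantify the error from sampling stochastic policies on a grid. Bo et al. (2026) compare ideal deterministic feedback with sampled exploratory trajectories for reflected diffusions, which is close in spirit to (6). Hernandez et al. (2026) bound the error of entropy-regularized policy-gradient updates in terms of critic error. These works analyze other schemes, and our proof does not depend on them.
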